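\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}

\title{\LARGE \bf Convex Lyapunov Functions Characterize Robust Stability and Stability-Preserving Clustering of Directed, State-Coupled Lur'e Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which Lur'e systems remain stable under every diffusive interconnection, and hence under every graph clustering. The subsystems have arbitrary order, are globally Lipschitz, and are coupled through their full state with scalar weights. Four properties are shown to be equivalent: the subsystem has a convex Lyapunov function certifying exponential stability; all directed networks are exponentially stable with common constants in the maximum norm over the nodes; the same holds just for undirected binary trees with equal edge weights; and, for some tolerance on parameter mismatch, no directed network has a nonzero equilibrium. If an exponentially stable subsystem lacks such a function, then clustering destabilizes a stable directed network with arbitrarily small mismatch. As an application, causal and anticausal Zames--Falb multipliers certify all directed networks. We also show that a network-independent linear bound on the reduction error holds exactly when the two extreme-slope matrices contract in a common norm. An explicit example illustrates the results.
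\end{abstract}

\begin{keywords}
Lur'e system, model reduction, converse Lyapunov theorem, diffusive coupling, graph clustering
\end{keywords}

\section{Introduction}
A Lur'e system is a linear plant in feedback with a memoryless nonlinearity. Diffusively coupled copies of such a system describe arrays of circuits, oscillators and reactors. These networks are often too large to analyze directly, and a smaller model is useful only if it inherits their stability.

There are two main ways to reduce a network. One lowers the order of each subsystem, as is done for Lur'e networks in \cite{CSZ}. The other merges nodes by graph clustering, which is well developed for linear subsystems \cite{MTC,BSJ,CS}. Dou, Cheng and Scherpen \cite{DCS} apply clustering to undirected networks of first-order Lur'e subsystems. They preserve absolute stability under a positive realness condition and bound the error under a small-gain condition. Subsystems of higher order are left for future work.

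For such subsystems, stability of an isolated node is not enough: even equal diffusion of all state variables can destabilize a nonlinear system \cite{W99}. The classical remedy, from the theory of parabolic systems, is convexity. Equal diffusion respects convex invariant regions and convex Lyapunov functions \cite{W75,CCS,RRW}, and contraction in suitable constant norms also survives diffusion \cite{AS}. It is shown in \cite{CCS} that invariant regions must be convex. This does not make convexity necessary for stability, since a stability estimate allows overshoot and presupposes no invariant region. Converse theorems are available in other settings. Stable linear differential inclusions have convex Lyapunov functions \cite{MP}, with convexity coming from linearity. Passivity is necessary for stability against all passive environments \cite{KvdS}. The discrete-time Zames--Falb test is exact for vector-valued gradient nonlinearities of all dimensions \cite{KS}, though not for a single scalar loop \cite{K}. We are not aware of a converse theorem for a fixed nonlinear subsystem under constant linear diffusive coupling.

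In this paper, we prove such a theorem for coupling through the full state. A convex Lyapunov function is necessary as soon as the undirected binary trees are exponentially stable uniformly in their size and coupling gain, in the maximum norm. It is also necessary if directed networks with small parameter mismatch merely have no nonzero equilibria. This static property therefore implies global exponential stability of all networks. The theorem holds for every globally Lipschitz vector field vanishing at the origin. It yields an exact condition for clustering to preserve robust or uniform stability, and a frequency-domain test that contains the circle criterion. The same method gives an exact condition for a network-independent linear error bound. The sufficiency arguments are classical, and the contribution lies in the converse directions and their consequences.

Section~\ref{sec:prelim} describes the networks and their reduced models. Section~\ref{sec:main} treats stability, clustering and the reduction error. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

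\textit{Notation:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_2$ is the $\mathcal L_2$-norm. For a network state, $|x|_\infty=\max_i|x_i|$. For a random vector $Z$ with finitely many values, $|Z|_\infty$ is the largest norm of a value. The convex hull is denoted by $\conv$.

\section{Preliminaries and Problem Setting}
\label{sec:prelim}
The isolated subsystem is
\begin{equation}\label{eq:node}
\dot\xi=f(\xi):=A\xi-B\phi(C\xi),\qquad \xi\in\R^n,
\end{equation}
where $\phi:\R\to\R$ satisfies $\phi(0)=0$ and has bounded difference quotients. Their infimum and supremum are denoted by $\mu_-$ and $\mu_+$. Let $\kappa>0$ be a Lipschitz constant of $f$, and let $\Psi_t$ be its flow. Except in Corollary~\ref{cor:zf} and Theorem~\ref{thm:error}, we use only that $f$ is globally Lipschitz and $f(0)=0$.

A \emph{network} consists of any finite number $N$ of subsystems
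\begin{equation}\label{eq:net}
\dot x_i=f(x_i)+\Delta_ix_i+\sum_{j\ne i}w_{ij}(x_j-x_i)+u_i,
\end{equation}
with constant weights $w_{ij}\ge0$, constant matrices $\Delta_i$ and external inputs $u_i$. Its Laplacian is $L$, and its \emph{mismatch} is $\max_i|\Delta_i|$. Node $i$ \emph{listens to} node $j$ if $w_{ij}>0$. Networks may be directed or disconnected, and are called undirected if $w_{ij}=w_{ji}$. Stability and equilibria always refer to $u=0$. We write $\mathcal T(d,\sigma)$ for the network without mismatch on the undirected complete binary tree of depth $d$, with all edge weights equal to $\sigma>0$.

Let $\mathcal C_1,\dots,\mathcal C_r$ be a partition of the nodes, $\Pi\in\{0,1\}^{N\times r}$ its characteristic matrix, and $\Pi^\dagger=(\Pi^T\Pi)^{-1}\Pi^T$. This is the projection of \cite{DCS} when all nodes have the same slope bound. It gives the reduced model
\begin{equation}\label{eq:red}
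\begin{aligned}
\dot z_k&=f(z_k)+\hat\Delta_kz_k+\sum_{l\ne k}\hat w_{kl}(z_l-z_k)+\hat u_k,\\
\hat w_{kl}&=\frac1{|\mathcal C_k|}\sum_{i\in\mathcal C_k,\,j\in\mathcal C_l}w_{ij},\qquad \hat x=(\Pi\otimes I_n)z.
\end{aligned}
\end{equation}
Here $\hat\Delta_k$, $\hat u_k$ and $z_k(0)$ are the averages of $\Delta_i$, $u_i$ and $x_i(0)$ over $\mathcal C_k$. The reduced model is again a network, and its mismatch does not exceed that of \eqref{eq:net}.

\begin{definition}
A family of networks is \emph{uniformly stable} if there are $\beta,\lambda>0$ such that all their unforced solutions satisfy
\begin{equation}\label{eq:unif}
|x(t)|_\infty\le\beta e^{-\lambda t}|x(0)|_\infty,\qquad t\ge0.
\end{equation}
\end{definition}

Size-independent estimates in this norm are standard in the study of string stability and scalability \cite{SH,BK}.

\begin{definition}
A \emph{convex Lyapunov function} for $f$ is a convex $C^1$ function $V:\R^n\to\R$ such that, for some $p\ge2$, some $c_1,c_2,c_3>0$ and all $\xi$,
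\begin{equation}\label{eq:lyap}
\begin{gathered}
c_1|\xi|^p\le V(\xi)\le c_2|\xi|^p,\\
\nabla V(\xi)^Tf(\xi)\le-c_3|\xi|^p .
\end{gathered}
\end{equation}
\end{definition}

Convexity and the first line of \eqref{eq:lyap}, applied on the ball of radius $|\xi|$ around $\xi$, give
\begin{equation}\label{eq:grad}
|\nabla V(\xi)|\le2^pc_2|\xi|^{p-1}.
\end{equation}

The problem is to find all subsystems \eqref{eq:node} for which clustering preserves stability whatever the graph and the partition, and all subsystems for which $x-\hat x$ obeys a linear bound with constants independent of both.

\section{Main Results}
\label{sec:main}
We first characterize stability on all networks, and then turn to the reduced models and their error.

\subsection{Network Stability and Absolute Stability}
Our tool is an idealized process in which a finite cloud of states alternately follows the flow and is averaged in groups.

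\begin{definition}
Take times $0=t_0<\dots<t_m=T$, a finite probability space with $\sigma$-algebras $\mathcal G_0\subset\dots\subset\mathcal G_m$, where $\mathcal G_0$ is trivial, and a $\mathcal G_m$-measurable random vector $Z_T$. The resulting \emph{scheme of length $T$} is defined, for $k=m,\dots,1$, by
\begin{align*}
Z_t&=\Psi_{t_k-t}(Z_{t_k}),\qquad t_{k-1}<t\le t_k,\\
Z_{t_{k-1}}&=\E[\Psi_{t_k-t_{k-1}}(Z_{t_k})\mid\mathcal G_{k-1}].
\end{align*}
The values of $Z_T$ are its \emph{sources}, and the point $Z_0$ is its \emph{outcome}. Thus $t$ counts the time remaining.
\end{definition}

With $\mathcal F_0=\mathcal G_0$ and $\mathcal F_t=\mathcal G_k$ on $(t_{k-1},t_k]$, a scheme satisfies
\begin{equation}\label{eq:bsde}
Z_t=\E\Big[Z_T+\int_t^Tf(Z_s)\,ds\ \Big|\ \mathcal F_t\Big].
\end{equation}
This is an elementary backward stochastic equation of the type introduced in \cite{PP}. If $\tilde Z$ is a scheme for another field $\tilde f$, with the same times and $\sigma$-algebras, Gronwall's inequality gives
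\begin{multline}\label{eq:gron}
\E|Z_t-\tilde Z_t|\le e^{\kappa T}\Big(\E|Z_T-\tilde Z_T|\\
+\int_0^T\E|f(\tilde Z_s)-\tilde f(\tilde Z_s)|\,ds\Big).
\end{multline}
Since $|\Psi_t(\xi)|\le e^{\kappa|t|}|\xi|$, we also have, for $t\le s$,
\begin{equation}\label{eq:growth}
|Z_0|\le e^{\kappa s}\E|Z_s|,\qquad |Z_t|_\infty\le e^{\kappa(s-t)}|Z_s|_\infty .
\end{equation}

Three operations produce new schemes. A scheme can be \emph{restricted} to $[t,s]$ after conditioning on an atom of $\mathcal F_t$. It can be \emph{prolonged} by letting its outcome follow the flow. Two schemes of equal length can be \emph{mixed}: merge their time grids and choose between them with a biased coin included in $\mathcal G_1$. The outcome of the mixture is the corresponding convex combination of the outcomes. Consequently, the closure $\mathcal R_T(K)$ of the set of outcomes of schemes of length $T$ with sources in $K$ is convex.

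We say that \emph{schemes decay} if there are $\beta,\lambda>0$ such that every scheme, of any length $T$, satisfies
\begin{equation}\label{eq:decay}
|Z_0|\le\beta e^{-\lambda T}|Z_T|_\infty.
\end{equation}
The following lemmas connect this property to trees, equilibria and Lyapunov functions. They are proved in Appendices~\ref{ap:tree}--\ref{ap:lyap}.

\begin{lemma}\label{lem:tree}
For every scheme of length $T$ and every $\eta>0$, some tree $\mathcal T(d,\sigma)$ has an unforced solution in which each node starts at a source and the root is within $\eta$ of $Z_0$ at time $T$.
\end{lemma}

\begin{lemma}\label{lem:eq}
If schemes do not decay, then there are networks with arbitrarily small mismatch that have a nonzero equilibrium.
\end{lemma}

\begin{lemma}\label{lem:lyap}
If schemes decay, then $f$ has a convex Lyapunov function.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $f$ be globally Lipschitz with $f(0)=0$. The following statements are equivalent.
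\begin{itemize}
\item[(a)] $f$ has a convex Lyapunov function.
\item[(b)] For some $\epsilon>0$, the family of all networks \eqref{eq:net} with mismatch at most $\epsilon$ is uniformly stable.
\item[(c)] The family of all trees $\mathcal T(d,\sigma)$ is uniformly stable.
\item[(d)] For some $\epsilon>0$, no network \eqref{eq:net} with mismatch at most $\epsilon$ has a nonzero equilibrium.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a), and put $W=\max_iV(x_i)$. At a maximizing index $i$, convexity gives
\[
\nabla V(x_i)^T(x_j-x_i)\le V(x_j)-V(x_i)\le0 .
\]
If $2^pc_2\epsilon\le c_3/2$, then \eqref{eq:lyap} and \eqref{eq:grad} bound the right derivative of $W$ by $-c_3W/(2c_2)$. This proves (b), which implies (c) and (d).

Under (c), schemes decay by Lemma~\ref{lem:tree}. Under (d), they decay by Lemma~\ref{lem:eq}. In both cases Lemma~\ref{lem:lyap} gives (a).
\end{proof}

\begin{remark}
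The proof of (b) also works for piecewise continuous time-varying weights. Hence uniform stability on fixed undirected trees of degree at most three implies uniform stability on all switching digraphs.
\end{remark}

\begin{remark}
The mismatch in (d) is needed. Networks of identical undamped harmonic oscillators have no nonzero equilibrium, because a Laplacian has no nonzero imaginary eigenvalue. Section~\ref{sec:example} shows that uniformity is needed in (c).
\end{remark}

Condition (d) is algebraic, and it can be checked without knowing a Lyapunov function. This leads to a test for absolute stability based on the multipliers of \cite{ZF}.

\begin{corollary}\label{cor:zf}
Let $A$ be Hurwitz, let $\mu>0$, and define
\begin{align*}
G(s)&=C(sI-A)^{-1}B+1/\mu,\\
M(s)&=1-\textstyle\int_0^\infty\zeta(t)e^{-st}dt,
\end{align*}
where $\zeta\ge0$ and $\int_0^\infty\zeta<1$. Suppose that, for one fixed choice of sign,
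\begin{equation}\label{eq:zf}
\inf_{\omega\in\R}\operatorname{Re}\,[M(\pm j\omega)G(j\omega)]>0 .
\end{equation}
Then (a)--(d) hold for every $\phi$ with slopes in $[0,\mu]$.
\end{corollary}

The proof is in Appendix~\ref{ap:zf}. The choice $\zeta=0$ is the circle criterion. Although the multiplier is dynamic, the resulting convex Lyapunov function depends only on the original state.

\subsection{Clustering-based Model Reduction}
One might hope that clustering a network which is already stable requires less than Theorem~\ref{thm:main}. The next result shows that it requires the same condition.

\begin{theorem}\label{thm:cluster}
Let the subsystem \eqref{eq:node} be globally exponentially stable. If it has a convex Lyapunov function, then all networks with sufficiently small mismatch and all their reduced models satisfy \eqref{eq:unif} with common constants. If it has none, then both of the following hold.
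\begin{itemize}
\item[(i)] For every $\epsilon>0$, some globally exponentially stable directed network with mismatch at most $\epsilon$ has a reduced model with a nonzero equilibrium.
\item[(ii)] Some uniformly stable family of undirected networks without mismatch has a family of reduced models that is not uniformly stable.
\end{itemize}
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main}(b), since \eqref{eq:red} is a network. For the others, fix $T$ such that $|\Psi_T(\xi)|\le|\xi|/2$ for all $\xi$. Solutions of $\dot\xi=f(\xi)+v$ then obey
\begin{equation}\label{eq:iss}
|\xi(t+T)|\le\tfrac12|\xi(t)|+e^{\kappa T}\int_t^{t+T}|v(s)|\,ds .
\end{equation}
In particular, an isolated node remains globally exponentially stable under small mismatch. We take $\epsilon$ this small.

(i) By Theorem~\ref{thm:main}, some network with data $w_{kl}$ and $|\Delta_k|\le\epsilon$ has a nonzero equilibrium. Replace each node $k$ by a cluster of $m\ge2$ copies, all with the matrix $\Delta_k$. Call one copy the leader and another the follower. Let follower $k$ listen to leader $l$ with weight $mw_{kl}$, and include no other edges. By \eqref{eq:red}, clustering returns the given network.

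Choose $m$ so that every nonzero sum $m\sum_lw_{kl}$ exceeds $\kappa+\epsilon$. Nodes that listen to nobody decay exponentially. Every other node is a contracting system driven by such nodes. Hence the large network is globally exponentially stable.

(ii) Replace each node of $\mathcal T(d,\sigma)$ by $m\ge3$ copies, where $2m\sigma\ge\kappa+1$. Replace each edge by one edge of weight $m\sigma$, using every copy at most once. The result consists of isolated nodes and pairs. In a pair, the difference $\delta$ of the two states satisfies $|\delta(t)|\le e^{-t}|\delta(0)|$, and their mean satisfies \eqref{eq:iss} with $|v|\le\kappa|\delta|/2$. These networks are therefore uniformly stable. Their reduced models are the trees, which are not uniformly stable by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Analysis of Reduction Error}
We now take $\Delta_i=0$ and allow external inputs. Let $e=x-\hat x$, and define the residual
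\[
\rho=\big((I_N-\Pi\Pi^\dagger)\otimes I_n\big)\big(u-(L\otimes I_n)\hat x\big).
\]
It is computable from the reduced model, and $\hat x$ solves \eqref{eq:net} with input $u-\rho$. We ask for constants $\beta,\lambda>0$, depending only on the subsystem, such that
\begin{multline}\label{eq:err}
|e(t)|_\infty\le\beta e^{-\lambda t}|e(0)|_\infty\\
+\beta\int_0^te^{-\lambda(t-s)}|\rho(s)|_\infty\,ds .
\end{multline}

\begin{theorem}\label{thm:error}
Let $A_\pm=A-\mu_\pm BC$ and $\lambda>0$. For networks without mismatch, the following are equivalent.
\begin{itemize}
\item[(a)] There is a norm $|\cdot|_*$ on $\R^n$ whose induced norm satisfies $|e^{tA_\pm}|_*\le e^{-\lambda t}$ for both signs and all $t\ge0$.
\item[(b)] For some $\beta$, \eqref{eq:err} holds for all networks, clusterings, inputs and initial states.
\item[(c)] For some $\beta$, \eqref{eq:err} holds whenever the network is undirected, $u=0$ and $\rho=0$.
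\end{itemize}
In this case, $\beta$ can be chosen so that also $\|e\|_2\le(\beta/\lambda)\|\rho\|_2$ for all undirected networks with $e(0)=0$.
\end{theorem}

The proof is in Appendix~\ref{ap:error}. Sufficiency is a logarithmic-norm argument in the spirit of \cite{AS}. Necessity shows that state-dependent contraction metrics cannot enlarge the class of subsystems satisfying \eqref{eq:err}, even without inputs. Only the extreme slopes of $\phi$ matter.

\section{Illustrative Example}
\label{sec:example}
Consider the damped oscillator with state $\xi=(y,v)$ and
\[
f(y,v)=\big(v,\ -\tfrac13v-\phi(y)\big).
\]
First let $\phi$ be odd and continuous, equal to $13y$ on $[0,1]$, affine on $[1,2]$, and equal to $y/6$ for $y\ge2$. It lies in the sector $[1/6,13]$. On an undirected network without mismatch, the stacked positions satisfy
\[
\ddot y+(2L+\tfrac13I)\dot y+(L^2+\tfrac13L)y+\Phi(y)=0,
\]
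where $\Phi$ applies $\phi$ entrywise. The mechanical energy plus a small multiple of $y^T\dot y$ shows that each such network, including the isolated node, is globally exponentially stable.

Now take the directed ring with $w_{14}=w_{32}=3$ and $w_{21}=w_{43}=1/3$, and the states
\begin{equation}\label{eq:ring}
x_1=-x_3=(-1,3),\qquad x_2=-x_4=(2,1).
\end{equation}
We have $f(x_1)=(3,12)=3(x_1-x_4)$ and $f(x_2)=(1,-\frac23)=\frac13(x_2-x_1)$. By symmetry, \eqref{eq:ring} is an equilibrium, with no mismatch. So $f$ has no convex Lyapunov function, and the binary trees are not uniformly stable although each of them is stable. Since we may take $\kappa=13.1$, the construction in Theorem~\ref{thm:cluster}(i) works with $m=40$. It gives a globally exponentially stable network of 160 identical nodes whose four-cluster model has the equilibrium \eqref{eq:ring}.

Next let $\phi$ be any nonlinearity with $\mu_-=1/6$ and $\mu_+=13$. The function
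\[
V=\tfrac12v^2+\tfrac16yv+\textstyle\int_0^y\phi
\]
is strongly convex, and $\dot V\le-\frac16v^2-\frac1{18}yv-\frac1{36}y^2$, which is negative definite. Hence all networks without mismatch and all their reduced models are uniformly stable. However, \eqref{eq:ring} is an equilibrium of the linear ring with matrix $A_+$ at nodes $1,3$ and $A_-$ at nodes $2,4$. A norm as in Theorem~\ref{thm:error}(a) would force $\max_i|x_i|_*$ to decrease along this constant solution. Thus no bound \eqref{eq:err} exists, and the conditions of Theorems~\ref{thm:cluster} and~\ref{thm:error} already differ for second-order subsystems.

\section{Conclusions}
\label{sec:conclusion}
For globally Lipschitz subsystems coupled through their full state, a convex Lyapunov function is equivalent to uniform stability on undirected binary trees and to the robust absence of nonzero equilibria on directed networks. The same condition decides whether clustering preserves robust or uniform stability. For Lur'e subsystems, the linear error bound \eqref{eq:err} holds exactly under the stronger condition of contraction in a constant norm. The results do not cover coupling through part of the state, and they do not characterize nonuniform stability on undirected networks. These cases, and the role of two-sided Zames--Falb multipliers, are left for future work.

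\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:tree}}
\label{ap:tree}
The idea is that the depth of a fast random walk acts as a clock, while its left and right turns perform the averaging.

The outcome of a scheme depends continuously on the conditional probabilities of the atoms of $\mathcal G_k$ given $\mathcal G_{k-1}$. After rounding these to multiples of $2^{-b}$, we may assume that $\mathcal G_k$ is generated by independent uniform words $\omega_1,\dots,\omega_k\in\{0,1\}^b$. We fix this scheme and let $\sigma\to\infty$.

Identify the nodes of the tree with the binary words of length at most $d=\lceil2\sigma T\rceil$. Let $J_t$ be the Markov chain with generator $-L$ started at the root, $\mathcal H_t$ its history, and $D_t$ the length of $J_t$. Away from the boundary, $D_t$ increases at rate $2\sigma$ and decreases at rate $\sigma$. The law of large numbers gives
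\begin{equation}\label{eq:lln}
\sup_{t\le T}|D_t/\sigma-t|\to0\quad\text{in probability}.
\end{equation}
Given the whole path $D$, the appended letters are independent fair bits.

Extend $J_T$ by fresh fair bits to an infinite word, which is then uniformly distributed. Put $\ell_k=\lfloor\sigma t_{k-1}\rfloor$ for $k\le m$ and $\ell_{m+1}=\infty$. Let $\omega_k$ be the letters in positions $\ell_k+1,\dots,\ell_k+b$. For large $\sigma$ these blocks are disjoint, so this realizes the scheme $Z$ on the same probability space as the walk.

Start each node of depth at least $\ell_m+b$ at the source selected by its own $m$ blocks, and the other nodes at any source. Let $x(t)$ be the network solution and $Y_t=x_{J_t}(T-t)$. By \eqref{eq:lln}, $\E|Y_T-Z_T|\to0$. Variation of constants and the Markov property give
\begin{equation}\label{eq:fk}
Y_t=\E\Big[Y_T+\int_t^Tf(Y_s)\,ds\ \Big|\ \mathcal H_t\Big].
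\end{equation}

Fix $t\in(t_{k-1},t_k)$. Put $\Xi_t=Z_T+\int_t^Tf(Z_s)ds$ and $\underline D=\min_{t\le s\le T}D_s$. Given $\mathcal H_t$ and $D$, the first $\underline D$ letters of the infinite word are those of $J_t$, and the others are independent fair bits. The event
\[
\Omega_t=\{\ell_k+b\le\underline D\le\ell_{k+1}\}
\]
has probability tending to one by \eqref{eq:lln}. Let $Z'_t$ be the value of $Z_t$ computed from the first $k$ blocks of $J_t$, or zero if $J_t$ is too short. It is $\mathcal H_t$-measurable, and \eqref{eq:bsde} shows that, on $\Omega_t$,
\[
\E[\Xi_t\mid\mathcal H_t,D]=Z_t=Z'_t .
\]
These variables are bounded independently of $\sigma$ and $t$. Hence $\E|\E[\Xi_t|\mathcal H_t]-Z_t|\le c\,\mathbb P(\Omega_t^c)$ for a constant $c$.

By \eqref{eq:fk}, the function $\alpha(t)=\E|Y_t-Z_t|$ satisfies, for almost every $t$,
\[
\alpha(t)\le\alpha(T)+c\,\mathbb P(\Omega_t^c)+\kappa\int_t^T\alpha(s)\,ds .
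\]
Dominated convergence and Gronwall's inequality yield $\int_0^T\alpha\to0$. Finally, \eqref{eq:bsde} and \eqref{eq:fk} at $t=0$ give
\[
|Y_0-Z_0|\le\alpha(T)+\kappa\int_0^T\alpha\to0,
\]
and $Y_0$ is the state of the root at time $T$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:eq}}
\label{ap:eq}
We find a set that reproduces itself under schemes and close it up into a finite network. This parallels the use of chain recurrence as the obstruction to Lyapunov functions \cite{Conley}. Fix $0<\epsilon\le\kappa$, and put $h=1/(4\kappa)$ and $\eta=\epsilon/(200\kappa)$.

\emph{Step 1: Long bounded schemes.} We claim that for every $T_0$ there is a scheme of length $T_0$ with $Z_0\ne0$ and $|Z_t|_\infty\le2|Z_0|$ for all $t$. Suppose this fails for some $T_0$, and take any scheme of length $T$ with $Z_0\neq0$. For $t\le T-T_0$, restrict it to $[t,t+T_0]$ on an atom where $|Z_t|$ is largest. We obtain $s\le T_0$ with $|Z_{t+s}|_\infty>2|Z_t|_\infty$. Repeat this from $t=0$ until $t>T-T_0$, which must happen because the scheme is bounded. With \eqref{eq:growth}, this gives
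\[
|Z_T|_\infty\ge e^{-\kappa T_0}2^{T/T_0-1}|Z_0| .
\]
Then schemes decay, contrary to the hypothesis.

\emph{Step 2: A self-reproducing set.} Take such schemes with lengths tending to infinity, and divide the $k$th by the norm $R_k$ of its outcome. The results $Z^k$ are schemes for $f_k(\xi)=f(R_k\xi)/R_k$. They have unit outcomes and stay in the ball of radius $2$. Along a subsequence, $f_k$ converges locally uniformly to a $\kappa$-Lipschitz field $g$ with $g(0)=0$. By a diagonal argument, we may also assume that for each $i\ge0$ the set of values of $Z^k_{ih}$ converges in the Hausdorff metric to a compact set $S_i$.

From now on, $\mathcal R_h$ refers to $g$. Restriction and \eqref{eq:gron} give $S_i\subset\mathcal R_h(S_{i+1})$. Let $K$ be the closed convex hull of $\{0\}\cup\bigcup_iS_i$. It is compact and contains a unit vector. Since $\mathcal R_h(K)$ is closed and convex and contains $0$,
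\begin{equation}\label{eq:self}
K\subset\mathcal R_h(K).
\end{equation}

\emph{Step 3: Finitely many targets.} Choose finitely many nonzero points of $K$ whose directions are $\eta$-dense among all directions of nonzero points of $K$. Let $\delta$ be their smallest norm. Every $\xi\in K$ with $|\xi|\le\delta$ is within $\eta\delta$ of a segment joining $0$ to one of them. Add a finite $\eta\delta$-net of $\{\xi\in K:|\xi|\ge\delta\}$, and call the resulting set $Y$. All its points have norm at least $\delta$, and every point of $K$ is within $\eta\delta$ of $P=\conv(Y\cup\{0\})$. By \eqref{eq:self} and \eqref{eq:gron}, each $y\in Y$ admits a scheme $Z^0$ for $g$, of length $h$ and with sources in $P$, such that
\[
|Z^0_0-y|\le4\eta\delta .
\]

\emph{Step 4: Hitting the targets exactly.} For $|v|\le\epsilon$, let $Z^v$ be the scheme with the same times, $\sigma$-algebras and sources for the $2\kappa$-Lipschitz field $g_v(\xi)=g(\xi)+|\xi|v$. Put $I(v)=\int_0^h\E|Z_s^v|ds$. By \eqref{eq:bsde} and \eqref{eq:gron},
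\begin{equation}\label{eq:shift}
\begin{aligned}
|Z_0^v-Z_0^0-I(v)v|&\le\kappa he^{\kappa h}I(v)|v|\\
&\le\tfrac12I(v)|v| .
\end{aligned}
\end{equation}
Inequality \eqref{eq:growth} for $g_v$ gives $|Z^v_0|\le2I(v)/h=8\kappa I(v)$. Together with \eqref{eq:shift}, this yields $\delta/2\le|Z_0^0|\le10\kappa I(v)$. For $|v|=\epsilon$ it follows that
\[
v^T(Z_0^v-y)\ge\frac{\epsilon^2\delta}{40\kappa}-4\epsilon\eta\delta>0 .
\]
The map $v\mapsto Z^v_0$ is continuous, so Brouwer's theorem provides $v$ with $|v|\le\epsilon$ and $Z_0^v=y$. Fix such a corrected scheme for every $y\in Y$.

\emph{Step 5: The network.} The corrected schemes consist of finitely many solution arcs of fields $g_v$. Each arc starts in $P$ or at an average of end points of arcs, and each $y\in Y$ is such an average. Divide the arcs into steps of duration at most $\tau$. Let $X=\{x_1,\dots,x_N\}$ consist of $0$ and the end points of all steps. Then $P\subset\conv X$, so $X\ne\{0\}$ and every step starts in $\conv X$.

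For each $x_i\neq0$, choose a step ending at $x_i$. Let its duration be $\tau_i$, and write its starting point as a convex combination $\sum_j\theta_{ij}x_j$. Along this step, $g_v$ differs from $g_v(x_i)$ by at most $2\kappa(e^{2\kappa\tau}-1)|x_i|$, which is below $\epsilon|x_i|$ for small $\tau$. Put $w_{ij}=\theta_{ij}/\tau_i$, and let the node at $0$ listen to nobody. Then, for all $i$,
\[
\Big|g(x_i)+\sum_{j\neq i}w_{ij}(x_j-x_i)\Big|\le2\epsilon|x_i| .
\]
Since $X$ is finite and $f_k(0)=0$, the same holds for some $f_k$ with $3\epsilon$ in place of $2\epsilon$. After multiplying all points by $R_k$, the vectors
\[
b_i=f(x_i)+\sum_{j\neq i}w_{ij}(x_j-x_i)
\]
satisfy $|b_i|\le3\epsilon|x_i|$. Set $\Delta_i=-b_ix_i^T/|x_i|^2$, and $\Delta_i=0$ if $x_i=0$. The resulting network has mismatch at most $3\epsilon$ and the nonzero equilibrium $x$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:lyap}}
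\label{ap:lyap}
We first replace the maximum in \eqref{eq:decay} by a moment, using truncation as in interpolation theory. Put $p=2+2\kappa/\lambda$. Projecting the sources onto the ball of radius $R$ changes them in mean by at most $R^{1-p}\E|Z_T|^p$. Thus \eqref{eq:gron} and \eqref{eq:decay} give
\[
|Z_0|\le\beta e^{-\lambda T}R+e^{\kappa T}R^{1-p}\,\E|Z_T|^p .
\]
Taking $R=e^{\lambda T/2}(\E|Z_T|^p)^{1/p}$, we obtain
\[
|Z_0|\le(\beta+1)e^{-\lambda T/2}(\E|Z_T|^p)^{1/p},
\]
which is trivial if all sources vanish. By restriction, we can now fix $T>1$ so that every scheme of length $T$ satisfies
\begin{equation}\label{eq:double}
\E|Z_s|^p\ge2|Z_0|^p,\qquad T-1\le s\le T.
\end{equation}

Following Massera's integral construction \cite{Massera}, but backward in time, define
\[
U(\xi)=\inf\Big\{\int_0^T\E|Z_s|^p\,ds:\ Z_0=\xi\Big\},
\]
where the infimum is over schemes of length $T$. Mixing shows that $U$ is convex. Inequality \eqref{eq:growth} and the scheme $Z_s=\Psi_{-s}(\xi)$ give
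\[
Te^{-\kappa pT}|\xi|^p\le U(\xi)\le Te^{\kappa pT}|\xi|^p .
\]
Prolong a scheme with outcome $\xi$ by a time $\tau\le1$, and restrict it to $[0,T]$. Using \eqref{eq:double} and taking the infimum, we find
\[
U(\Psi_\tau(\xi))\le U(\xi)+\int_0^\tau|\Psi_s(\xi)|^pds-2\tau|\xi|^p .
\]
Hence $\nabla U(\xi)^Tf(\xi)\le-|\xi|^p$ wherever $U$ is differentiable, which is almost everywhere.

Finally, let $V(\xi)=\E\,U(Q\xi)$, where the matrix $Q$ is uniform on $\{|Q-I|\le\eta\}$ and $0<\eta\le1/2$. Then $V$ is convex and satisfies the first line of \eqref{eq:lyap}, so it is differentiable at $0$. For $\xi\neq0$, the vector $Q\xi$ has a density, and dominated convergence gives $\nabla V(\xi)=\E[Q^T\nabla U(Q\xi)]$. A differentiable convex function is $C^1$. Since $|Qf(\xi)-f(Q\xi)|\le2\kappa\eta|\xi|$, the bound \eqref{eq:grad} for $U$ gives
\[
\nabla V(\xi)^Tf(\xi)\le\big(-(1-\eta)^p+c\eta\big)|\xi|^p,
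\]
with $c$ independent of $\eta$. A small $\eta$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:zf}}
\label{ap:zf}
We verify (d). Let $x$ be a nonzero equilibrium of a network with mismatch at most $\epsilon$. Among the strongly connected components on which $x$ is not zero, choose one that listens to no other such component. Restrict all vectors to it, and let $\Lambda$ be the corresponding principal submatrix of $L$.

The matrix $\Lambda$ is the Laplacian of a strongly connected graph plus a nonnegative diagonal matrix. Let $\pi$ be a positive left null vector of that Laplacian. Then $P_t=e^{-t\Lambda}$ is nonnegative, $P_t\mathbf1\le\mathbf1$ and $\pi^TP_t\le\pi^T$. So $P_t$ is a contraction for the $\pi$-weighted inner product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$.

If $H$ is the Laplace transform of a finite real measure $\nu$ on $[0,\infty)$, put $H(\Lambda)=\int P_t\,d\nu(t)$. This calculus is multiplicative. Every strongly continuous contraction semigroup on a Hilbert space is the compression of a unitary group \cite{NF}, so the spectral theorem gives
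\begin{equation}\label{eq:vn}
\langle q,H(\Lambda)q\rangle\ge\inf_\omega\operatorname{Re}H(j\omega)\,\|q\|^2 .
\end{equation}

Put $q_i=\phi(Cx_i)$, $v_i=Cx_i-q_i/\mu$ and $b_i=\Delta_ix_i$. The equilibrium equation gives
\[
x=\int_0^\infty(P_t\otimes e^{tA})\big(b-(I\otimes B)q\big)dt .
\]
Hence, with $c$ independent of the network,
\begin{equation}\label{eq:loop}
\|x\|\le c(\|b\|+\|q\|),\quad\|v+G(\Lambda)q\|\le c\|b\| .
\end{equation}
The pairs $(v_i,q_i)$ lie on a monotone curve through the origin. Thus there are nonnegative conjugate convex functions $F,F^*$ with $q_iv_j\le F^*(q_i)+F(v_j)$, and with equality for $i=j$. Summing shows that $\langle q,P_tv\rangle$ and $\langle P_tq,v\rangle$ are both at most $\langle q,v\rangle$, which is nonnegative. Therefore
\begin{equation}\label{eq:pos}
\langle q,M(\Lambda)v\rangle\ge0,\qquad\langle M(\Lambda)q,v\rangle\ge0 .
\end{equation}

For the plus sign in \eqref{eq:zf}, combine the first inequality in \eqref{eq:pos} with \eqref{eq:loop}, and apply \eqref{eq:vn} to $H=MG$. This gives $\|q\|\le c'\|b\|$. For the minus sign, use the second inequality, and apply \eqref{eq:vn} to $H=G/M$ and the vector $M(\Lambda)q$. Here $1/M$ belongs to the calculus by its Neumann series, and $\operatorname{Re}(G/M)=\operatorname{Re}(\overline MG)/|M|^2$ has a positive lower bound on the imaginary axis. Again $\|q\|\le c'\|b\|$, with $c'$ independent of the network. In both cases $\|x\|\le c(1+c')\epsilon\|x\|$, which is impossible for small $\epsilon$. \hfill$\blacksquare$

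\subsection{Proof of Theorem~\ref{thm:error}}
\label{ap:error}
Assume (a). We have $f(x_i)-f(\hat x_i)=A_i(t)e_i$, where $A_i(t)$ is a convex combination of $A_\pm$. The logarithmic norm is convex, so that of $A_i(t)$ is at most $-\lambda$. Hence $\nu_i=|e_i|_*$ satisfies, almost everywhere,
\[
\dot\nu_i\le-\lambda\nu_i-(L\nu)_i+|\rho_i|_* .
\]
The matrix $e^{-tL}$ is nonnegative with unit row sums. Comparison and the equivalence of norms on $\R^n$ give (b). If $L$ is symmetric, then $e^{-tL}$ is also a Euclidean contraction, and Young's convolution inequality gives the $\mathcal L_2$ bound. Clearly (b) implies (c).

Assume (c), and let $x,x'$ be two unforced solutions on a tree $\mathcal T(d,\sigma)$. Start two disjoint copies of the tree at $x'(0)$ and $2x(0)-x'(0)$, and cluster each node with its twin. The reduced solution is $x$, and $\rho=0$. Therefore
\[
|x(t)-x'(t)|_\infty\le\beta e^{-\lambda t}|x(0)-x'(0)|_\infty .
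\]

Consider schemes for the field $(f(\xi),f(\xi'))$ on $\R^{2n}$, with sources in $K=\{|\xi-\xi'|\le R\}$. The set $\mathcal R_T(K)$ is closed and convex. It contains the diagonal, because $\Psi_T$ is onto. A closed convex set containing a subspace is invariant under translations along it. Hence
\[
\mathcal R_T(K)=\{(\xi,\xi'):\xi-\xi'\in\mathcal D_T\}
\]
for a closed set $\mathcal D_T$. By Lemma~\ref{lem:tree}, $\mathcal D_T$ lies in the ball of radius $\beta e^{-\lambda T}R$. Let $\mathcal D_0$ be the ball of radius $R$.

By prolongation, for \emph{every} $\xi$ the map
\begin{align*}
\delta\mapsto{}&\Psi_\tau(\xi+\delta)-\Psi_\tau(\xi)\\
={}&\delta+\tau\big(f(\xi+\delta)-f(\xi)\big)+O(\tau^2)
\end{align*}
sends $\mathcal D_T$ into $\mathcal D_{T+\tau}$. Iterating with $\xi$ fixed and letting $\tau\to0$ shows that the time-$t$ flow of $\dot\delta=f(\xi+\delta)-f(\xi)$ sends $\mathcal D_T$ into $\mathcal D_{T+t}$. If $f$ is differentiable at $\xi$, this flow has derivative $e^{tDf(\xi)}$ at $0$. Composing such flows and letting $R\to0$, we obtain
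\[
|e^{t_kA_k}\cdots e^{t_1A_1}|\le\beta e^{-\lambda(t_1+\dots+t_k)}
\]
for all Jacobians $A_i$ of $f$ and all $t_i\ge0$. Since $\phi$ is Lipschitz, $\mu_\pm$ are limits of values of $\phi'$. The bound therefore holds for $A_i\in\{A_-,A_+\}$. As in the theory of linear inclusions \cite{MP}, the formula
\[
|\xi|_*=\sup e^{\lambda(t_1+\dots+t_k)}|e^{t_kA_k}\cdots e^{t_1A_1}\xi|,
\]
with the supremum over all such products, defines a norm satisfying (a). \hfill$\blacksquare$

\end{document}
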